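# Bounded Memory and the Optimality of Incentive Compatible Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies a decision-maker who learns about a binary state of the world with a fixed, finite memory, and whose information ends with probability $\eta$ each period. Wilson (2004, 2014) described the rule that is optimal ex ante when $\eta$ is small. We show that its structure follows from incentive compatibility alone. Suppose that likelihood ratios are bounded, that redundant memory states have been removed, and that the prior differs from one exceptional value. Then, for small $\eta$, every incentive compatible rule moves one state at a time and responds only to nearly extreme signals. As $\eta\to0$, its payoff approaches the Hellman–Cover bound for its size. With finitely many signals and at least three states, we compute the limit of every transition probability, and the constant in the $\sqrt\eta$ payoff loss, from a shortest path in the plane. With finitely many signals, a prior outside a discrete set, and small $\eta$, there is at most one such rule of each size, and it is exactly optimal for that size.

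## 1 Introduction

People who have made up their minds often pass over evidence that they are wrong. Wilson (2004, 2014) showed that this can be the best use of a limited memory. Her decision-maker summarizes a long sequence of signals in one of $N$ memory states. Her main theorem, which assumes finitely many signals, says that the optimal memory is a ladder. It moves one rung at a time, reacts only to the two most informative signals, and rarely leaves the top and bottom rungs.[1]

That theorem concerns a memory designed in advance. A weaker assumption is that the decision-maker does as well as he can at each moment, taking his behavior at other moments as given. This is incentive compatibility, or the modified multiself consistency of Piccione and Rubinstein (1997). Aumann, Hart, and Perry (1997) argue for it as a solution concept. Optimal rules are incentive compatible, but in general problems with imperfect recall the converse fails: incentive compatibility is only a first-order condition for a non-concave objective (see Tewolde et al., 2023). This paper shows that in Wilson's problem, with a long horizon, the first-order condition is essentially enough.

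The closest earlier work is that of Hellman and Cover (1970) and Wilson. Hellman and Cover found the best long-run payoff and built ladders that approach it. Wilson added the termination probability $\eta$, proved that optimal rules are incentive compatible, and derived their structure for small $\eta$. She also noted that the exit probabilities from the extreme states have order $\sqrt\eta$, and obtained limiting first-order conditions for the interior states. Wilson (2014) characterizes equilibrium play through a common decision problem and discusses equivalent memory states; our preliminary reductions follow these ideas. Later work changes the environment: Chatterjee and Hu (2023) allow stopping, Leung (2020) allows many states of the world, and Managoli and Prabhakaran (2026) allow an adversary. Berg, Ordentlich, and Shayevitz (2023) survey the statistical literature.

Wilson's proof of the ladder structure starts from the fact that an optimal rule nearly attains the Hellman–Cover bound. For an arbitrary incentive compatible rule, that fact is part of what must be proved, so we need a different argument.

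Section 2 sets out the model. Section 3 contains the results, all for a fixed memory size and bounded likelihood ratios. Theorem 1 obtains the ladder structure, and the Hellman–Cover payoff, for every incentive compatible rule without redundant states. It allows any signal space, and has a genuine exception at one prior. Theorem 2 treats finitely many signals and three or more states, and determines the limiting transition probabilities and the payoff loss. Theorem 3 shows that with finitely many signals, a prior outside a discrete set, and small $\eta$, such a rule is unique and exactly optimal for its size. Theorem 4 gives the order of the loss, with three or more states, when the likelihood ratio has power-law tails at the ends of its range.

Section 4 applies the formulas to confirmatory bias, and Section 5 concludes. The appendix contains the proofs.

[1] This is Theorem 3 of Wilson (2004). All numbered references to her results are to that version.

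## 2 The Model

The state of the world is $S\in\{H,L\}$. The prior probability of $H$ is $\pi\in(0,1)$, with odds $\ell_0=\pi/(1-\pi)$. Each period the problem ends with probability $\eta\in(0,1)$. The decision-maker (DM) then guesses $S$, earning 1 if he is right and 0 otherwise. If the problem continues, he sees a signal $k\in\mathcal K$, drawn independently from $\mu^S$.

The measures $\mu^H\ne\mu^L$ are mutually absolutely continuous, with likelihood ratio $\lambda=d\mu^H/d\mu^L$. The measurable space $\mathcal K$ need not be finite.

**Assumption 1:** $b\equiv\operatorname{ess\,inf}\lambda>0$ and $a\equiv\operatorname{ess\,sup}\lambda<\infty$.

Thus $b<1<a$. Write $\gamma=a/b$.

A rule on $N$ memory states consists of an initial distribution $g$, probabilities $\sigma^k_{i,m}$ of moving from $i$ to $m$ after signal $k$, and probabilities $d_i$ of guessing $H$ in state $i$. Rules that differ only in the names of the states, or on a null set of signals, are identified.

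### 2.1 Preliminaries

Let $P^S_{i,m}=\int\sigma^k_{i,m}\,d\mu^S(k)$. Conditional on $S$, the distribution $f^S$ of the final memory state and the vector $v^S$ of continuation payoffs are the unique solutions of

$$f^S=\eta g+(1-\eta)f^SP^S, \tag{1}$$

$$v^H=\eta d+(1-\eta)P^Hv^H,\qquad v^L=\eta(1-d)+(1-\eta)P^Lv^L. \tag{2}$$

The payoff is $\Pi=\pi\, g\cdot v^H+(1-\pi)\,g\cdot v^L$. State $i$ is *reached* if $f_i^L>0$, and the DM's odds on $H$ there are $\ell_i=\ell_0f_i^H/f_i^L$. At odds $\ell$, the value of moving to state $m$ is proportional to $V_m(\ell)\equiv\ell v_m^H+v_m^L$.

**Definition 1:** A rule is *optimal* if it maximizes $\Pi$ among rules with the same number $N$ of states. The maximum is denoted by $\Pi^*(\eta,N)$.

**Definition 2:** A rule is *incentive compatible* if:

1. $g$ is supported on the maximizers of $V_m(\ell_0)$;
2. for each reached $i$ and almost every $k$, $\sigma^k_{i,\cdot}$ is supported on the maximizers of $V_m(\ell_i\lambda(k))$;
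3. for each reached $i$, $d_i$ maximizes $\ell_id_i+1-d_i$.

Conditions 2 and 3 are those of Wilson (2004). Condition 1 asks the same of the DM's first move.

**Definition 3:** A rule is *reduced* if all states are reached and no two have the same pair $(v_i^H,v_i^L)$.

Lemma 1 in the appendix shows that any incentive compatible rule can be reduced, by deleting and merging states, without changing its payoff or losing incentive compatibility. We write $n$ for the size of a reduced rule, and label its states so that $v_1^H<\dots<v_n^H$. If $t_j$ denotes the odds at which $V_j=V_{j+1}$, then

$$\ell_1\le t_1\le\ell_2\le\dots\le t_{n-1}\le\ell_n. \tag{3}$$

The DM therefore chooses a state above $j$ when his odds exceed $t_j$, and a state at most $j$ when they are below $t_j$.

Finally, define

$$\Phi(r)=\frac{1-2r\sqrt{\pi(1-\pi)}}{1-r^2}\quad\text{if } r^2<\min\{\ell_0,1/\ell_0\},$$

and $\Phi(r)=\max\{\pi,1-\pi\}$ otherwise. The function $\Phi$ is continuous, and its derivative is strictly negative on the first range. Put $\overline\Pi(n)=\Phi(\gamma^{-(n-1)/2})$. Call $n$ *useful* if $\gamma^{n-1}>\max\{\ell_0,1/\ell_0\}$; in that case $\overline\Pi(n)>\overline\Pi(n-1)$.

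We use two facts from Hellman and Cover (1970). First, if the error probabilities $\hat\alpha,\hat\beta$ in states $H,L$ satisfy $\hat\alpha\hat\beta\ge r^2(1-\hat\alpha)(1-\hat\beta)$, then the payoff is at most $\Phi(r)$. Second, $\overline\Pi(n)$ is the supremum, over $n$-state rules, of the long-run average probability of a correct guess.

## 3 Incentive Compatible Memory Rules

The results describe rules as $\eta\to0$, with the prior and the signal distributions held fixed.

**Definition 4:** An *equilibrium sequence of size $n$* is a sequence of reduced, incentive compatible, $n$-state rules along which $\eta\to0$. In the single case where $n\ge3$ and $ab\ell_0=1$, we also require that $\overline\Pi(2)$ not be a limit point of their payoffs.

Define

$$\ell_i^*=\sqrt{\ell_0}\;\gamma^{\,i-(n+1)/2}\quad(1\le i\le n),\qquad t_j^*=a\ell_j^*\quad(1\le j<n).$$

**Theorem 1:** *Consider any equilibrium sequence of size $n\ge2$. Then $n$ is useful, and:*

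i. *For small $\eta$, the DM never moves by more than one state, and every move to an adjacent state has positive probability.*

ii. *From state $i$ he moves up if $\lambda>t_i/\ell_i$, and only if $\lambda\ge t_i/\ell_i$. He moves down if $\lambda<t_{i-1}/\ell_i$, and only if $\lambda\le t_{i-1}/\ell_i$. These cutoffs converge to $a$ and $b$ respectively.*

iii. *The probabilities of leaving states $1$ and $n$, divided by $\eta$, tend to infinity. If $n\ge3$, these probabilities tend to zero, as does the probability of ending in an interior state.*

iv. *$\ell_i\to\ell_i^*$ and $t_j\to t_j^*$ for all $i,j$.*

v. *The payoff converges to $\overline\Pi(n)$.*

*Moreover, if $N$ is useful, then any sequence of optimal $N$-state rules with $\eta\to0$ is eventually an equilibrium sequence of size $N$.*

Part (iv) also locates the initial state and the guesses. The DM starts in a state $i$ with $t_{i-1}\le\ell_0\le t_i$ (where $t_0=0$ and $t_n=\infty$), and guesses $H$ where $\ell_i>1$. The last sentence of the theorem shows that optimal rules are a special case.

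Neither restriction can be dropped. If $\lambda$ is unbounded, then by (3) the DM sometimes jumps from state 1 to state $n$. For the exceptional prior, take $\pi=\frac12$ and two symmetric signals. Let the DM have three states, start in state 2, use $d=(0,\frac12,1)$, and always move to state 3 after a high signal and to state 1 after a low one. Then $(\ell_1,\ell_2,\ell_3)=(1/a,1,a)$ and $t_1=t_2=1$. This rule is reduced and incentive compatible, but it jumps, and its payoff tends to $\overline\Pi(2)$.

The intuition for the theorem is as follows. Upward crossings of the threshold $t_j$ occur at odds of at least $t_j$, and downward crossings at odds of at most $t_j$. When $\eta$ is small, the two flows nearly balance in both states of the world. So frequent crossings must occur at odds very near $t_j$, which means that only extreme signals can cause them. The difficulty is that some thresholds might be crossed very rarely. The proof uses a second balance condition, for continuation values, to show that frequent use spreads from each threshold to its neighbors. Either it spreads through the whole memory, or the rule is effectively a two-state rule.

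### 3.1 Exact Solution with Finitely Many Signals

In this subsection $\mathcal K=\{1,\dots,K\}$, every signal has positive probability, and $\lambda$ is strictly increasing in $k$. (Signals with equal likelihood ratios can be pooled.) By Theorem 1, for small $\eta$ only signals $1$ and $K$ move the DM. It remains to find how often they do.

Fix a useful $n$. The limiting error probabilities in states $H$ and $L$ are

$$\alpha=\frac{1-\ell_1^*}{\ell_n^*-\ell_1^*},\qquad \beta=\frac{\ell_0-\ell_1^*}{\ell_n^*-\ell_1^*}.$$

Put $J=\pi\alpha(1-\alpha)=(1-\pi)\beta(1-\beta)$ and $\omega=\mu_K^L/\mu_1^L$. Define

$$G(\ell,\ell')=\frac{(\min\{\ell,\ell'\}-\ell_1^*)\,(\ell_n^*-\max\{\ell,\ell'\})}{\ell_n^*-\ell_1^*},$$

$$X_j=J(1-\pi)\sum_{m=1}^j\frac{G(t_m^*,\ell_0)}{t_m^*\,\omega^m},\qquad Z_j=\frac1{\mu_K^L}\sum_{m=1}^j\omega^mG(\ell_m^*,1).$$

For $n\ge3$, draw the shortest path from $(0,0)$ to $(X_{n-1},Z_{n-1})$ that passes in order through the vertical gates

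$$\{X_j\}\times[Z_j,Z_{j+1}],\qquad 1\le j\le n-2.$$

Its slope between $X_{j-1}$ and $X_j$ is positive (Lemma 6). Write this slope as $1/s_j^2$, with $s_j>0$.

**Theorem 2:** *Let $\mathcal K$ be finite. Along any equilibrium sequence of size $n\ge3$:*

i. *For $1<i<n$,*
$$\sigma^K_{i,i+1}\to\min\{1,\,s_i/s_{i-1}\},\qquad \sigma^1_{i,i-1}\to\min\{1,\,s_{i-1}/s_i\}.$$

ii. *In the extreme states,*
$$\frac{\sigma^K_{1,2}}{\sqrt\eta}\to\frac{s_1}{(1-\pi)(1-\beta)\mu_1^L},\qquad \frac{\sigma^1_{n,n-1}}{\sqrt\eta}\to\frac{\omega^{n-1}s_{n-1}}{(1-\pi)\beta\mu_1^L}.$$

iii. *The payoff is $\overline\Pi(n)-C\sqrt\eta+O(\eta)$, where $C=2\sum_{j=1}^{n-1}(X_j-X_{j-1})/s_j$. The same expansion holds for $\Pi^*(\eta,n)$.*

The DM faces two costs. Time spent in interior states leads to poorly informed guesses, and the increments of $Z$ measure this. Slow movement makes him slow to forget his initial state, and the increments of $X$ measure this. Where the path is straight, he responds to both extreme signals with probability tending to one. Each bend marks a state in which he partly ignores one of them. Paths of this kind are known as taut strings in total variation smoothing; see Davies and Kovac (2001).

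Part (iii) puts these rules within $O(\eta)$ of the optimum. For most priors the gap is exactly zero. Call the prior *regular* if $ab\ell_0\ne1$ and neither $\ell_0$ nor $\ell_0/(ab)$ is an integer power of $\gamma$. This excludes a discrete subset of $(0,1)$, which contains $\frac12$. It ensures that $\ell_i^*\ne1$ and $t_j^*\ne\ell_0$ for all $n,i,j$.

**Theorem 3:** *Let $\mathcal K$ be finite and the prior regular. For every $N$ there is an $\eta^*>0$ such that the following holds for all $\eta<\eta^*$ and $n\le N$. If $n=1$ or $n$ is useful, there is exactly one reduced incentive compatible rule with $n$ states, and it is the unique optimal $n$-state rule. For other $n$, there is none.*

Under these conditions, every incentive compatible rule on $N$ states earns exactly $\Pi^*(\eta,n)$, where $n$ is its reduced size. The DM can fall short of the optimum only by leaving states unused or by duplicating them.

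### 3.2 A Continuum of Signals

If nearly extreme signals are rare, the DM must trade the strength of his evidence against the wait for it. The loss then vanishes more slowly. Write $x\asymp y$ if $x/y$ is bounded away from zero and infinity.

**Theorem 4:** *Suppose that $\mu^L\{\lambda\ge a-s\}\asymp s^{\nu_1}$ and $\mu^L\{\lambda\le b+s\}\asymp s^{\nu_2}$ as $s\downarrow0$, with $\nu_1,\nu_2>0$. Let $\nu=\max\{\nu_1,\nu_2\}$. Along any equilibrium sequence of size $n\ge3$,*

$$\overline\Pi(n)-\Pi\asymp\eta^{1/(2+\nu)}.$$

For example, if $\lambda$ has a density bounded away from zero and infinity on $[b,a]$, the loss has order $\eta^{1/3}$.

## 4 Confirmatory Bias

By Theorem 1(iii), a DM with three or more states in an equilibrium sequence almost never reacts to contrary evidence once he is in an extreme state. This bias therefore does not require a memory designed in advance.

Theorem 2 measures the bias in the other states. Take two symmetric signals, each correct with probability $\frac23$, and let $\pi=\frac9{10}$ and $n=4$. The prior is regular, and

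$$\ell^*=(\tfrac38,\tfrac32,6,24),\qquad t^*=(\tfrac34,3,12),\qquad \omega=\tfrac12.$$

The DM starts in state 3 and guesses $L$ only in state 1. Up to a scale factor on each axis,

$$(X_1,X_2,X_3)=(10,45,91),\qquad (Z_1,Z_2,Z_3)=(0,5,7).$$

The straight line passes below the second gate, so the path bends at $(45,5)$. Its slopes are proportional to $(\frac19,\frac19,\frac1{23})$. Hence

$$\sigma^K_{3,4}\to1,\qquad \sigma^1_{3,2}\to\frac3{\sqrt{23}}\approx0.63.$$

In his initial state, the DM accepts evidence for his prior view and discards about 37 percent of equally strong evidence against it.[2]

[2] Theorem 3(iv) of Wilson (2004) asserts that symmetric signals make the interior transitions deterministic. The example shows that this needs a restriction on the prior. The failure occurs between the initial state and the state where the guess changes, a case whose proof is omitted there. This remark concerns only the 2004 version, and we do not claim interior stickiness itself as new.

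## 5 Conclusion

With bounded likelihood ratios and a long horizon, the ladder structure of a reduced memory follows from incentive compatibility, except at one prior. With finitely many signals and a regular prior, incentive compatibility selects exactly the optimal rule of each size. The threshold $\eta^*$ depends on the memory size, the prior, and the signals, and we have not estimated it. We also leave open the number of incentive compatible rules at irregular priors, and with infinitely many signals.

## A Appendix

Throughout, $E$ denotes expectation under $\mu^L$, so $E\lambda=1$. Write

$$h=\frac{\eta}{1-\eta},\quad U(\ell)=\max\{\ell,1\},\quad V=\max_mV_m,\quad y_i=(1-\pi)f_i^L,\quad g_{>j}=\sum_{i>j}g_i.$$

Then $\pi f_i^H=\ell_iy_i$, so $\ell_0$ is the $y$-weighted average of $\ell_1,\dots,\ell_n$.

### A.1 Proof of Theorem 1

Lemmas 1–3 hold for every $\eta$. Claims 1–3 show that only two cases can arise as $\eta\to0$, and Claims 4–7 analyze those cases.

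**Lemma 1:** *An optimal rule exists, and every optimal rule is incentive compatible. Every incentive compatible rule can be reduced, keeping its payoff and its incentive compatibility. A reduced incentive compatible rule satisfies (3) and*

$$V_i(\ell_i)=V(\ell_i)=\eta U(\ell_i)+(1-\eta)EV(\ell_i\lambda). \tag{A1}$$

**Proof:** Transition rules form a weak* compact set, on which $P^H$ and $P^L$ are continuous. So an optimum exists. By (1) and (2), the derivative of $\Pi$ in the direction $\sigma'-\sigma$ is

$$\frac1h\sum_{i\text{ reached}}y_i\,E\sum_m(\sigma'^{\,k}_{i,m}-\sigma^k_{i,m})V_m(\ell_i\lambda). \tag{A2}$$

Hence an optimum satisfies condition 2. Conditions 1 and 3 hold because $\Pi$ is affine in $g$ and in $d$.

Now take an incentive compatible rule and delete its unreached states. This does not affect the others. By (2),

$$V_m(\ell)\le\eta U(\ell)+(1-\eta)EV(\ell\lambda),$$

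with equality exactly when the behavior of state $m$ is a best response at odds $\ell$. Equality holds for $m=i$ and $\ell=\ell_i$, which gives (A1). (This step is Wilson's Lemma 2.)

Group the states into classes with equal $(v^H,v^L)$. Within a class, each member's behavior is then a best response at every member's odds. Merge each class into one state, averaging its guesses and its transitions to classes with weights proportional to $y_i$.

Weights proportional to $\ell_iy_i$ give the same averages. This is clear if all members have the same odds. If two members have different odds, then all members make the same guess. They also send almost every signal to the same class, because two affine functions that equal $V$ at the same two points coincide.

It follows that the class totals of $f^S$ solve (1) for the merged rule, and the class values solve (2). The merged odds lie between the members' odds, so the merged behavior is still a best response. The merged rule is thus reduced and incentive compatible, and has the same payoff.

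Finally, in a reduced rule the lines $V_i$ are distinct and each touches $V$ at $\ell_i$. Their slopes are therefore distinct. Comparing $V_j$ with $V_{j+1}$ at $\ell_j$ and at $\ell_{j+1}$ gives (3). ■

From now on, rules are reduced and incentive compatible. *Cut* $j$, for $1\le j<n$, separates the states $i\le j$ from the states $i>j$. It is *adjacent* to states $j$ and $j+1$. Put $\kappa_j=v^H_{j+1}-v_j^H>0$. Then $v_j^L-v_{j+1}^L=\kappa_jt_j$, and

$$V(\ell)=V_1(\ell)+\sum_j\kappa_j(\ell-t_j)^+.$$

Let $c_{ij}$ and $c^H_{ij}$ be the probabilities, under $L$ and $H$, that a transition from state $i$ crosses cut $j$. They satisfy $bc_{ij}\le c^H_{ij}\le ac_{ij}$. Define the expected and the largest overshoot by

$$W_{ij}=E(\ell_i\lambda-t_j)^+,\quad e_{ij}=(a\ell_i-t_j)^+\qquad(i\le j),$$

$$W_{ij}=E(t_j-\ell_i\lambda)^+,\quad e_{ij}=(t_j-b\ell_i)^+\qquad(i>j).$$

A strict overshoot forces a crossing, so $W_{ij}\le c_{ij}e_{ij}$. Finally, put

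$$A_i=V(\ell_i)-U(\ell_i),\qquad B_j=\min\Big\{\sum_{i\le j}y_i(t_j-\ell_i),\ \sum_{i>j}y_i(\ell_i-t_j)\Big\}.$$

The second sum in $B_j$ exceeds the first by $(1-\pi)(\ell_0-t_j)$.

**Lemma 2:** *For every state $i$ and every cut $j$,*

$$\sum_j\kappa_jW_{ij}=hA_i, \tag{A3}$$

$$\sum_iy_iW_{ij}=hB_j, \tag{A4}$$

$$\sum_{j\ge i}\kappa_jc^H_{ij}-\sum_{j<i}\kappa_jc^H_{ij}=h(v_i^H-d_i), \tag{A5}$$

$$\sum_{i\le j}y_ic_{ij}-\sum_{i>j}y_ic_{ij}=h\Big(\sum_{i>j}y_i-(1-\pi)g_{>j}\Big). \tag{A6}$$

**Proof:** Since $E\lambda=1$, we have $W_{ij}=E(\ell_i\lambda-t_j)^+-(\ell_i-t_j)^+$ for all $i,j$. Thus $EV(\ell_i\lambda)=V(\ell_i)+\sum_j\kappa_jW_{ij}$, and (A1) gives (A3).

Next use (1) to compute $\sum_{i>j}(\pi f_i^H-t_jy_i)$. The DM chooses a state above $j$ when his odds exceed $t_j$, and not when they are below it. Hence

$$\sum_iy_i(\ell_i-t_j)^+=\eta(1-\pi)(\ell_0-t_j)^++(1-\eta)\sum_iy_iE(\ell_i\lambda-t_j)^+,$$

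which rearranges to (A4). Equation (A5) is (2) for $H$. Equation (A6) is (1) for $L$, summed over $i>j$. ■

**Lemma 3:** *We have $\ell_{j+1}\le\gamma\ell_j$ and $\Pi\le\Phi(\sqrt{\ell_1/\ell_n})\le\overline\Pi(n)$. Also $V\ge U$ on $[\ell_1,\ell_n]$. If $\ell_1<\ell_n$, $v_1^H>0$ and $v_n^L>0$, then $\ell_1<1<\ell_n$ and $n$ is useful.*

**Proof:** The first step is the argument of Hellman and Cover, as adapted by Wilson. The vector $f^S$ is stationary for the irreducible chain with transitions $\eta g_m+(1-\eta)P^S_{i,m}$, whose likelihood ratios lie in $[b,a]$. Under each $S$, the flows of this chain across cut $j$ balance. The odds on $H$ are at most $a\ell_j$ given an upward crossing, and at least $b\ell_{j+1}$ given a downward one. So $\ell_{j+1}\le\gamma\ell_j$.

The odds given either guess lie in $[\ell_1,\ell_n]$. The error probabilities therefore satisfy $\hat\alpha\hat\beta\ge(\ell_1/\ell_n)(1-\hat\alpha)(1-\hat\beta)$, which gives the payoff bound.

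By (A3), $V(\ell_1)\ge1$ and $V(\ell_n)\ge\ell_n$. Since $V$ is non-decreasing and $V(\ell)/\ell$ is non-increasing, $V\ge U$ on $[\ell_1,\ell_n]$.

Under the last hypotheses both monotonicities are strict and $\ell_1<\ell_0<\ell_n$, so $V(\ell_0)>U(\ell_0)$. Then

$$\sum_iy_iU(\ell_i)=\Pi=(1-\pi)V(\ell_0)>(1-\pi)U(\ell_0).$$

So $U$ is not affine on $[\ell_1,\ell_n]$, which means $\ell_1<1<\ell_n$. Finally, $\max\{\ell_0,1/\ell_0\}<\ell_n/\ell_1\le\gamma^{n-1}$. ■

Now fix an equilibrium sequence of size $n\ge2$. By Lemma 3, all $\ell_i$ and $t_j$ stay in a compact subset of $(0,\infty)$. Write $x\lesssim y$ for $x=O(y)$, $x\gg y$ for $y/x\to0$, and $x\sim y$ for $x/y\to1$. It suffices to show that every subsequence has a further subsequence on which the conclusions hold. We may therefore assume that each of the finitely many ratios considered below converges in $[0,\infty]$.

Define the local scales

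$$p_j=\min\Big\{\sum_{i\le j}y_i,\sum_{i>j}y_i\Big\}\quad(0\le j\le n),\qquad q_i=\min\{v_i^H,v_i^L\}.$$

Then $B_j\lesssim p_j$ and $A_i\le\min\{\ell_iv_i^H,v_i^L\}\lesssim q_i$. Also $|p_i-p_{i-1}|\le y_i$ and $|q_{j+1}-q_j|\lesssim\kappa_j$.

Call state $i$ *heavy* if $y_i\gg hp_i$, or equivalently $y_i\gg hp_{i-1}$. Call cut $j$ *heavy* if $\kappa_j\gg hq_j$, or equivalently $\kappa_j\gg hq_{j+1}$. States $1$ and $n$ are heavy because $p_0=p_n=0$.

Say that state $i$ is *within range* of cut $j$ if $i\le j$ and $a\ell_i\ge t_j$, or if $i>j$ and $b\ell_i\le t_j$. This holds whenever $c_{ij}>0$. It is preserved when the state and the cut are moved toward each other.

**Claim 1:** *If state $i$ or cut $j$ is heavy, then $e_{ij}\to0$. If both are heavy and $i$ is within range of $j$, then they are adjacent.*

**Proof:** For an adjacent pair, (A4) gives $W_{ij}\lesssim hp_j/y_i$ and (A3) gives $W_{ij}\lesssim hq_i/\kappa_j$. So $W_{ij}\to0$ if either member is heavy. Every neighborhood of $a$ or of $b$ has positive probability, so $e_{ij}\to0$ as well. Since $e_{ij}$ falls as the state and the cut move apart, the first statement follows.

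Suppose that both are heavy and $i<j$. Then

$$t_j\ge a\ell_j-o(1)\ge at_i-o(1)\ge a^2\ell_i-o(1),$$

so $i$ is not within range of $j$. If $i>j+1$, then likewise $t_j\le b^2\ell_i+o(1)$. ■

**Claim 2:** *If cut $j$ is heavy, then $B_j\asymp p_j$, some state $i$ has $y_ic_{ij}\gg hp_j$, and states $j$ and $j+1$ are heavy.*

**Proof:** By Claim 1, $\ell_j\le t_j/a+o(1)$ and $\ell_{j+1}\ge t_j/b-o(1)$. So the two sums in $B_j$ have the orders of $\sum_{i\le j}y_i$ and $\sum_{i>j}y_i$, and $B_j\asymp p_j$. By (A4) and $W_{ij}\le c_{ij}e_{ij}$, some $i$ has $y_ic_{ij}\gg hp_j$. Suppose that $i\le j$; the other case is the mirror image.

Let $i'$ be the largest state in $\{i,\dots,j\}$ with $y_{i'}\gg hp_j$. The states $i'+1,\dots,j$ have mass $O(hp_j)$, so $p_{i'}\sim p_j$ and $i'$ is heavy. It is within range of $j$, so $i'=j$ by Claim 1.

Every upward crossing of cut $j$ occurs at odds at most $a\ell_j\le t_j+o(1)<\ell_{j+1}$, and so ends in state $j+1$. Hence $y_{j+1}\ge(1-\eta)y_ic_{ij}\gg hp_j$, and $j+1$ is heavy. ■

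**Claim 3:** *If an interior state $i$ is heavy, then $A_i\asymp q_i$, the two sums in (A5) are asymptotically equal, and cuts $i-1$ and $i$ are heavy.*

**Proof:** By Claim 1, $\ell_i-t_{i-1}$ and $t_i-\ell_i$ are bounded away from zero. Lemma 3 gives $V_i(t_{i-1})\ge1$ and $V_i(t_i)\ge t_i$. Therefore

$$V(\ell_i)-1\ge v_i^H(\ell_i-t_{i-1}),\qquad V(\ell_i)-\ell_i\ge v_i^L(1-\ell_i/t_i),\qquad 1-v_i^H\le v_i^L/t_i.$$

So $A_i\asymp q_i>0$. If $v_i^H>d_i$, then $\ell_i\le1$ and $v_i^H\lesssim A_i$. If $v_i^H<d_i$, then $\ell_i\ge1$ and $1-v_i^H\lesssim A_i$. In both cases the right side of (A5) is $O(hq_i)$.

By (A3) and Claim 1, some $j$ has $\kappa_jc_{ij}\gg hq_i$. So both sums in (A5) are $\gg hq_i$, and they are asymptotically equal.

On each side of $i$, take the nearest cut $j$ with $\kappa_j\gg hq_i$. State $i$ is within range of it, since $i$ crosses a cut at least as far away. The cuts in between have $\kappa=O(hq_i)$, so $q$ changes across them by a factor $1+o(1)$. Hence $j$ is heavy, and it is adjacent to $i$ by Claim 1. ■

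Claims 2 and 3 leave two possibilities.

- **Case I:** all states and all cuts are heavy.
- **Case II:** no cut and no interior state is heavy.

In both cases $\ell_1<\ell_n$, because state 1 is heavy.

**Claim 4:** *In Case I, parts (i) and (ii) hold, $\ell_{j+1}/\ell_j\to\gamma$, and $v_1^H,v_n^L>0$. Let $\bar e=\max_{i,j}e_{ij}$, which tends to zero. Then $\kappa_j\lesssim\bar e$ for all cuts and $y_i\lesssim\bar e$ for all interior states.*

**Proof:** By Claim 1, a state crosses only adjacent cuts.

The right side of (A6) is $O(hp_j)$. Indeed, if it is positive then $g_{>j}<1$, so $\ell_0\le t_j$ and $\sum_{i>j}y_i\asymp B_j$. If it is negative then $g_{>j}>0$, so $\ell_0\ge t_j$, and its absolute value is at most $h\sum_{i\le j}y_i\asymp hB_j$. With Claim 2, this gives

$$y_jc_{jj}\sim y_{j+1}c_{j+1,j}\gg hp_j. \tag{A7}$$

Both flows are thus positive, so $a\ell_j\ge t_j\ge b\ell_{j+1}$. By Claim 1 both gaps vanish. This proves (i), (ii), and $\ell_{j+1}/\ell_j\to\gamma$.

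Claim 3 gives $\kappa_ic_{ii}\asymp\kappa_{i-1}c_{i,i-1}$ for interior $i$. Together with (A7), this shows that there is a sequence $I>0$ with

$$y_i\kappa_jc_{ij}\asymp hI\quad\text{for every adjacent pair }(i,j). \tag{A8}$$

By (A5) at the two extreme states,

$$I\asymp y_1(v_1^H-d_1)\asymp y_n(d_n-v_n^H).$$

Since $V(\ell_n)\ge\ell_n$, we have $1-v_n^H\le v_n^L/\ell_n$. So $I\lesssim\min\{y_1,y_n,v_1^H,v_n^L\}$. Hence $v_1^H,v_n^L>0$, and $I\lesssim p_j$ and $I\lesssim q_i$ for every cut and state.

Multiply (A3) by $y_i$ and (A4) by $\kappa_j$, and apply (A8). This gives $y_iA_i\lesssim I\bar e$ and $\kappa_jB_j\lesssim I\bar e$. Since $A_i\asymp q_i$ for interior $i$ and $B_j\asymp p_j$, the claim follows. ■

**Claim 5:** *In Case II, all $\kappa_j$ and all interior $y_i$ are $O(h)$, and $v_1^H,v_n^L>0$. The probabilities of leaving states $1$ and $n$ are bounded away from zero. The numbers $a\ell_1$, $b\ell_n$, $t_1,\dots,t_{n-1}$ have a common limit $t$.*

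**Proof:** No cut is heavy, so the $q_i$ are positive and asymptotically equal, and $\kappa_j\lesssim hq_1$. No interior state is heavy, so $p_1,\dots,p_{n-1}$ are asymptotically equal, and interior states have $y_i\lesssim h\min\{y_1,y_n\}$.

By Lemma 3, $d_1=0$. So (A5) gives $hv_1^H\lesssim hq_1c_{11}$, and hence $c_{11}\gtrsim1$. The flow out of state 1 then has order $y_1$, while interior states receive only $O(hy_1)$. State 1 must therefore move directly to state $n$ with positive probability, which requires $a\ell_1\ge t_{n-1}$. Interchanging $H$ and $L$ gives $c_{n,n-1}\gtrsim1$ and $b\ell_n\le t_1$. Claim 1 supplies $a\ell_1\le t_1+o(1)$ and $b\ell_n\ge t_{n-1}-o(1)$. ■

In both cases, Lemma 3 now shows that $n$ is useful, $\ell_1<1<\ell_n$, $d_1=0$ and $d_n=1$. Let $\hat\alpha,\hat\beta$ be the error probabilities under $H,L$, and put

$$\delta=e_{11}+e_{n,n-1}+\sum_j\kappa_j+\sum_{1<i<n}y_i.$$

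In both cases $\delta\to0$.

**Claim 6:** *Up to errors $O(\delta)$,*

$$\ell_1\ell_n=\ell_0,\qquad \hat\alpha=\frac{1-\ell_1}{\ell_n-\ell_1},\qquad \hat\beta=\frac{\ell_0-\ell_1}{\ell_n-\ell_1}.$$

**Proof:** By (A3) and (A5), $A_1\le e_{11}h^{-1}\sum_j\kappa_jc_{1j}\lesssim e_{11}$. Likewise $A_n\lesssim e_{n,n-1}$. Every state has $v_i^H=1-\hat\alpha+O(\delta)$ and $v_i^L=1-\hat\beta+O(\delta)$. So, up to $O(\delta)$,

$$\hat\beta=\ell_1(1-\hat\alpha),\qquad 1-\hat\beta=\ell_n\hat\alpha.$$

The interior states have mass $O(\delta)$. So the definitions of $\ell_1$ and $\ell_n$ give, up to $O(\delta)$,

$$\ell_0\hat\alpha=\ell_1(1-\hat\beta),\qquad \ell_0(1-\hat\alpha)=\ell_n\hat\beta.$$

Add the last two equations and substitute the first two, to get $\ell_0=\ell_1\ell_n+O(\delta)$. Then solve the first two equations, using that $\ell_n-\ell_1$ is bounded away from zero. ■

Substitution gives $1-\pi\alpha-(1-\pi)\beta=\overline\Pi(n)$. So whenever $\ell_n/\ell_1\to\gamma^{n-1}$, Claim 6 gives $\ell_1\to\ell_1^*$, $\hat\alpha\to\alpha$, $\hat\beta\to\beta$ and $\Pi\to\overline\Pi(n)$.

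**Claim 7:** *If Case II occurs with $n\ge3$, then $ab\ell_0=1$ and $\Pi\to\overline\Pi(2)$.*

**Proof:** Let $\Delta=E(\lambda-1)^+=E(1-\lambda)^+$, the total variation distance between $\mu^H$ and $\mu^L$. Let $\bar\kappa=\lim h^{-1}\sum_j\kappa_j$, which is finite. By (3), $\ell_2\to t$, so $W_{2j}\to t\Delta$ for every $j$. Then (A3) gives $A_2\to\bar\kappa t\Delta$.

State 1 is left only after signals with $\lambda\ge a-o(1)$. Hence

$$c^H_{11}(1-1/a)=c^H_{11}-c_{11}+o(1)\le\Delta+o(1).$$

By (A5), $v_1^H\le\bar\kappa c^H_{11}+o(1)$. Since $A_1\to0$ and $\ell_1\to t/a$,

$$V(\ell_2)-1=v_1^H\,t(1-1/a)+o(1)\le\bar\kappa t\Delta+o(1)=V(\ell_2)-U(\ell_2)+o(1).$$

So $U(t)\le1$. The same argument from state $n$ gives $U(t)\le t$. Hence $t=1$.

By Claims 5 and 6, $t^2=ab\ell_0$, so $ab\ell_0=1$. At this prior $2$ is useful. Since $\ell_n/\ell_1\to\gamma$, Claim 6 gives $\Pi\to\overline\Pi(2)$. ■

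**Proof of Theorem 1:** By Claim 7 and Definition 4, Case II can occur only if $n=2$. Claims 4–6 then give (i), (ii), (iv) and (v), and show that $y_1$ and $y_n$ have positive limits.

The first statement in (iii) follows from (A7) in Case I and from Claim 5 in Case II. The second follows from Claim 4 and (A7), since $y_1c_{11}\lesssim y_2$ and $y_nc_{n,n-1}\lesssim y_{n-1}$.

Finally, let $N$ be useful. As $\eta\to0$, the payoff of any fixed rule converges to its long-run average payoff. So $\liminf\Pi^*(\eta,N)\ge\overline\Pi(N)>\overline\Pi(N-1)$. By Lemmas 1 and 3, an optimal rule for small $\eta$ is incentive compatible and cannot be reduced to fewer states. If $N\ge3$, its payoff also stays away from $\overline\Pi(2)$. ■

For $n\ge3$ we are in Case I, and $I\asymp y_1v_1^H\asymp1$. We record that

$$y_i\kappa_jc_{ij}\asymp h\ \text{ for adjacent }(i,j),\qquad A_i\asymp1\ \text{ for }1<i<n,\qquad B_j\asymp1. \tag{A9}$$

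### A.2 Proofs of Theorems 2 and 3

Lemma 4 finds the orders of the transition probabilities. Lemma 5 expands the payoff on that scale and shows that it is locally strictly concave. Lemma 6 solves the limiting problem.

Fix an equilibrium sequence with finite $\mathcal K$. For small $\eta$, its transitions are described by $u_j=\sigma^K_{j,j+1}$ and $w_j=\sigma^1_{j+1,j}$.

**Lemma 4:** *If $n\ge3$, then $u_1\asymp w_{n-1}\asymp\sqrt h$, and all other $u_j,w_j$ are bounded away from zero. If $n=2$, then $(u_1,w_1)$ has a positive limit that is the same for all equilibrium sequences.*

**Proof:** If $W_{ij}>0$, then state $i$ crosses cut $j$ for sure after some signal, so $c_{ij}\gtrsim1$. Let $n\ge3$. Then (A9) gives $y_i\kappa_j\asymp h$ for any such pair.

For an interior state $i$, (A3) provides a cut $j$ with $\kappa_jW_{ij}\gtrsim h$, while (A4) gives $y_iW_{ij}\lesssim h$. So $y_i\lesssim\kappa_j$, and $y_i\lesssim\sqrt h$. Exchanging the roles of (A3) and (A4) gives $\kappa_j\lesssim\sqrt h$ for every cut.

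Since $c_{ij}\le1$, (A9) now forces $y_i\asymp\kappa_j\asymp\sqrt h$ and $c_{ij}\asymp1$ whenever $i$ is interior and adjacent to $j$. Every cut is adjacent to an interior state. As $y_1\asymp y_n\asymp1$, (A9) also gives $c_{11}\asymp c_{n,n-1}\asymp\sqrt h$.

If $n=2$, then $B_1>0$, so (A4) implies $\max\{u_1,w_1\}=1$. By (A6), $y_1\mu_K^Lu_1-y_2\mu_1^Lw_1\to0$. Together with $y_2/y_1\to\beta/(1-\beta)$, these facts determine the limit. ■

For $n\ge3$, set $\varepsilon=\sqrt h$, $\tilde u_1=u_1/\varepsilon$, $\tilde w_{n-1}=w_{n-1}/\varepsilon$, and $\tilde f_i^S=f_i^S/\varepsilon$ for interior $i$. All other variables with a tilde equal the originals. For $n=2$, set $\varepsilon=h$ and rescale nothing.

Let $z=(\log\tilde u_j,\log\tilde w_j)_{j<n}$. Call $z$ *feasible* if its unscaled coordinates are at most zero. This is a convex set. On a bounded set, and for small $\varepsilon$, each feasible point defines a transition rule. By (A2), the derivative of $\Pi$ in each $u_j$ or $w_j$ is non-negative, and is zero unless that probability equals one. So the rules in our sequence satisfy

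$$D\Pi(z)\,(z'-z)\le0\quad\text{for all feasible }z', \tag{A10}$$

where $g$ and $d$ are held fixed.

Let $\theta(z)=\sum_j\log(\tilde u_j/\tilde w_j)$, a linear function of $z$. Define $\theta^*$ by $e^{\theta^*}\omega^{n-1}=\beta/(1-\beta)$, and let $M=\{z:\theta(z)=\theta^*\}$. Put $\tilde y_1=(1-\pi)(1-\beta)$ and $\tilde y_n=(1-\pi)\beta$. The equations

$$\tilde u_j=\frac{\varphi_j}{\mu_K^L\,\tilde y_j},\qquad \tilde w_j=\frac{\varphi_j}{\mu_1^L\,\tilde y_{j+1}} \tag{A11}$$

make $(\log\tilde y_i)_{1<i<n}$ and $(\log\varphi_j)_{j<n}$ affine coordinates on $M$.

Call $(g,d)$ *consistent* if each $d_i$ is a best guess at odds $\ell_i^*$, and $g_{>j}$ equals 1 when $\ell_0>t_j^*$ and 0 when $\ell_0<t_j^*$. Consistent pairs form a compact set. By Theorem 1(iv), the rules in our sequence are eventually consistent.

**Lemma 5:** *Uniformly over consistent $(g,d)$ and bounded $z$, and together with two derivatives in $z$,*

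$$\Pi=\Pi_0(\theta(z))-\varepsilon F(z)+O(\varepsilon^2).$$

*Here $\Pi_0(\theta^*)=\overline\Pi(n)$, $\Pi_0'(\theta^*)=0$ and $\Pi_0''(\theta^*)<0$. The function $F$ is smooth in $(z,g,d)$, and on $M$ it equals*

$$F=\sum_{1<i<n}G(\ell_i^*,1)\,\tilde y_i+J(1-\pi)\sum_{j<n}\frac{G(t_j^*,\ell_0)}{t_j^*\,\varphi_j}. \tag{A12}$$

*Each point of $M$ is the center of a ball on which $\Pi$ is strictly concave in $z$, for all small $\varepsilon>0$ and all consistent $(g,d)$.*

**Proof:** For these rules, (1) is equivalent to

$$\tilde f_j^S\mu_K^S\tilde u_j-\tilde f_{j+1}^S\mu_1^S\tilde w_j=\varepsilon\Big(f_n^S+\varepsilon\sum_{j<i<n}\tilde f_i^S-g_{>j}\Big)\quad(j<n),$$

$$f_1^S+f_n^S+\varepsilon\sum_{1<i<n}\tilde f_i^S=1.$$

This linear system is nonsingular at $\varepsilon=0$. Its solution is therefore smooth in $(\varepsilon,z,g)$ near $\varepsilon=0$, which gives the expansion.

At $\varepsilon=0$ we have $f_n^S/f_1^S=e^\theta(\mu_K^S/\mu_1^S)^{n-1}$ and $\Pi_0=\pi f_n^H+(1-\pi)f_1^L$. At $\theta^*$ this gives $f_1^H=\alpha$ and $f_n^L=\beta$. Hence $\Pi_0(\theta^*)=\overline\Pi(n)$, $\Pi_0'(\theta^*)=J-J=0$, and $\Pi_0''(\theta^*)=-2J(1-\alpha-\beta)<0$.

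To find $F$, divide the $j$th balance equation by its first term, solve for $\tilde f^S_{j+1}/\tilde f^S_j$, and multiply over $j$. At $\varepsilon=0$ this yields

$$\frac{\partial}{\partial\varepsilon}\log\frac{f_n^S}{f_1^S}=-\sum_{j<n}\frac{f_n^S-g_{>j}}{\tilde f_j^S\mu_K^S\tilde u_j},\qquad\text{while}\qquad \frac{\partial}{\partial\varepsilon}(f_1^S+f_n^S)=-\sum_{1<i<n}\tilde f_i^S.$$

On $M$, at $\varepsilon=0$, we have $(1-\pi)\tilde f_i^L=\tilde y_i$ and $\pi\tilde f_i^H=\ell_i^*\tilde y_i$. Therefore

$$F=\sum_{1<i<n}\tilde y_i\big[\ell_i^*(1-\alpha-d_i)+d_i-\beta\big]+J\sum_{j<n}\frac{\pi(1-\alpha-g_{>j})-t_j^*(1-\pi)(\beta-g_{>j})}{t_j^*\varphi_j}.$$

By consistency, the bracket equals $\ell_i^*(1-\alpha)+1-\beta-U(\ell_i^*)=G(\ell_i^*,1)$. The numerator equals $(1-\pi)[\beta(\ell_n^*-t_j^*)-(\ell_0-t_j^*)^+]=(1-\pi)G(t_j^*,\ell_0)$. This proves (A12).

In the affine coordinates on $M$, (A12) is a positive combination of exponentials, one for each coordinate. So its Hessian along $M$ is positive definite. By continuity and compactness, around any point of $M$ there are a ball and constants $k_0,k_1>0$ such that, for all directions $\xi$,

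$$D^2F(\xi,\xi)\ge k_0|\xi|^2-k_1\theta(\xi)^2,\qquad \Pi_0''\le-k_0.$$

On that ball,

$$D^2\Pi(\xi,\xi)\le-(k_0-\varepsilon k_1)\,\theta(\xi)^2-\big(\varepsilon k_0-O(\varepsilon^2)\big)|\xi|^2,$$

which is negative for small $\varepsilon$ and $\xi\ne0$. ■

**Lemma 6:** *Let $n\ge3$. The shortest path has positive slopes. On the feasible part of $M$, $F$ has minimum $C$, attained only at the point $z^*$ given by*

$$\varphi_j=\omega^js_j,\qquad \tilde y_i=\frac{\omega^i}{\mu_K^L}\max\{s_{i-1},s_i\}\quad(1<i<n).$$

**Proof:** Let $R_j$ be the height of the path at $X_j$. Its length is strictly convex in these heights. Differentiating in $R_j$ shows that the slope can fall only at the bottom of a gate, and can rise only at the top.

We have $0=Z_1<\dots<Z_{n-1}$ and $R_{j-1}\le Z_j\le R_j$, so all slopes are non-negative. Suppose that segment $j$ is flat. If $j>1$, then $R_{j-1}=Z_j$ is the top of its gate and the previous slope is positive, which is impossible. If $j=1$, then $R_1=Z_1$ is the bottom of its gate and the next slope is positive, which is also impossible.

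Write $\varphi_j=\omega^j\rho_j$. By (A11), feasibility means $\tilde y_i\ge\omega^i\max\{\rho_{i-1},\rho_i\}/\mu_K^L$ for interior $i$. Hence

$$\begin{aligned}
F&\ge\sum_{1<i<n}(Z_i-Z_{i-1})\max\{\rho_{i-1},\rho_i\}+\sum_j\frac{X_j-X_{j-1}}{\rho_j}\\
&\ge\sum_{1<i<n}\big[(R_{i-1}-Z_{i-1})\rho_{i-1}+(Z_i-R_{i-1})\rho_i\big]+\sum_j\frac{X_j-X_{j-1}}{\rho_j}\\
&=\sum_j(X_j-X_{j-1})\Big(\frac{\rho_j}{s_j^2}+\frac1{\rho_j}\Big)\ \ge\ C.
\end{aligned}$$

The last inequality is an equality only when $\rho=s$. In that case the second is an equality too, by the rule for where the slope can change. The first is then an equality exactly at the stated $\tilde y_i$. ■

**Proof of Theorem 2:** By Lemma 4, $z$ is bounded. Take a subsequence along which $z\to z^\infty$ and $(g,d)$ converges. The point $z^\infty$ is feasible, and it lies in $M$ because $f_n^L\to\beta$.

Obtain $z'$ from $z^*$ by changing the unconstrained coordinate $\log\tilde u_1$ so that $\theta(z')=\theta(z)$. Then $z'$ is feasible and $z'\to z^*$. The term $\Pi_0$ drops out of (A10). Dividing by $\varepsilon$ and taking limits gives $DF(z^\infty)(z^*-z^\infty)\ge0$. As $F$ is convex on $M$, this implies $F(z^*)\ge F(z^\infty)$, so $z^\infty=z^*$ by Lemma 6. Thus $z\to z^*$, and (A11) gives (i) and (ii).

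For (iii), eventually $z$ lies in the ball around $z^*$ on which $\Pi$ is concave. By (A10),

$$\Pi(z)\ge\Pi(z^*)=\overline\Pi(n)-C\varepsilon+O(\varepsilon^2).$$

For the reverse inequality, let $\tau=|\theta(z)-\theta^*|$. Changing $\log\tilde u_1$ by $\pm\tau$ moves $z$ to a feasible point of $M$, so $F(z)\ge C-O(\tau)$. Hence

$$\Pi(z)\le\overline\Pi(n)-\tfrac12k_0\tau^2-C\varepsilon+O(\varepsilon\tau)+O(\varepsilon^2)\le\overline\Pi(n)-C\varepsilon+O(\varepsilon^2).$$

Since $\varepsilon=\sqrt\eta+O(\eta^{3/2})$, the expansion follows. It applies to optimal rules by the last sentence of Theorem 1. ■

**Proof of Theorem 3:** The case $n=1$ is immediate, since $\ell_0\ne1$. Fix $2\le n\le N$. At a regular prior, every sequence of reduced incentive compatible $n$-state rules with $\eta\to0$ is an equilibrium sequence. So if $n$ is not useful, Theorem 1 shows that no such rule exists for small $\eta$. If $n$ is useful, it shows that all optimal rules are of this kind for small $\eta$. It remains to prove uniqueness.

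Suppose that two distinct such rules exist at each $\eta$ in a sequence tending to zero. By regularity there is only one consistent pair $(g,d)$, so eventually they share it. Their coordinates $z\ne z'$ converge to the same point of $M$, by the proof of Theorem 2 if $n\ge3$ and by Lemma 4 if $n=2$. So eventually both lie in a ball on which $\Pi$ is strictly concave. Then (A10) gives both $\Pi(z')<\Pi(z)$ and $\Pi(z)<\Pi(z')$, a contradiction. ■

### A.3 Proof of Theorem 4

For an adjacent pair $(i,j)$, the tail assumption and Theorem 1(ii) give $c_{ij}\asymp e_{ij}^{\nu_1}$ for an upward move, and $c_{ij}\asymp e_{ij}^{\nu_2}$ for a downward one. In both cases $W_{ij}\asymp c_{ij}e_{ij}$, since an overshoot of at least $e_{ij}/2$ has probability of order $c_{ij}$.

By (A9), $y_i\kappa_jW_{ij}\asymp he_{ij}$. Then (A3) gives $y_i\gtrsim e_{ij}$, and (A4) gives $\kappa_j\gtrsim e_{ij}$. At an adjacent pair attaining $\bar e$, we obtain

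$$h\asymp y_i\kappa_jc_{ij}\gtrsim\bar e^{\,2+\nu}.$$

Now take state 2 and the adjacent cut $j$ whose tail exponent is $\nu$. Claim 4 gives

$$h\asymp y_2\kappa_jc_{2j}\lesssim\bar e^{\,2+\nu}.$$

So $\bar e\asymp\eta^{1/(2+\nu)}$.

Next, $\gamma\ell_j/\ell_{j+1}=(t_j+e_{jj})/(t_j-e_{j+1,j})$ for every $j$. Multiplying over $j$ shows that $\gamma^{n-1}\ell_1/\ell_n-1\asymp\bar e$. Since $\Phi'<0$ at $\gamma^{-(n-1)/2}$, Lemma 3 gives $\overline\Pi(n)-\Pi\gtrsim\bar e$.

Finally, $\delta\lesssim\bar e$ by Claim 4. So Claim 6 puts $\ell_1,\ell_n,\hat\alpha,\hat\beta$ within $O(\bar e)$ of their limits, and $\overline\Pi(n)-\Pi\lesssim\bar e$. ■
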